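\documentclass[onefignum,onetabnum]{siamart171218}
\usepackage{amsmath,amsfonts,amssymb,algorithmic}
\newsiamremark{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rms}{\mathrm{rms}}
\DeclareMathOperator{\tr}{tr}

\headers{The Krylov Cost of an Inner Loop}{}
\title{The Krylov Cost of an Inner Loop: Nearly Tight Bounds for Linearly Implicit Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to one logarithm, how many matrix-vector products are needed to integrate $A(t,y)y'=b(t,y)$ over a unit time interval in unrestricted dimension. We assume that $A$ is symmetric positive definite and stays comparable to an initial matrix of condition number at most $\kappa$, and that $A$ and $b$ have $r\ge1$ bounded derivatives in the energy norm of that matrix. For error $\varepsilon$ in the final state, the worst-case cost is of order $\varepsilon^{-1/r}+\sqrt{\kappa}\,\varepsilon^{-1/(2r)}$ for deterministic algorithms and $\varepsilon^{-1/(r+1/2)}+\sqrt{\kappa}\,\varepsilon^{-1/(2r+1/2)}$ for randomized ones. The upper bounds carry a factor $\log(1/\varepsilon)$ on the second term only. Thus the linear solves are a lower-order cost as $\varepsilon\to0$, and randomization reduces that cost by a power of $\varepsilon$. In contrast, every integrator that uses an unbiased linear solve at each node of a preselected grid needs at least a constant times $\sqrt{\kappa}\,\varepsilon^{-1/(r+1/2)}$ products, however its solves are truncated or warm-started. Our randomized method applies Russian roulette to the step size of a Galerkin integrator, and its final output can be made exactly unbiased.
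\end{abstract}

\section{Introduction}

\subsection*{The problem}
Many dynamical systems specify their velocity as the solution of a linear system,
\begin{equation}\label{eq:ode}
A(t,y(t))\,y'(t)=b(t,y(t)),\qquad y(0)=0,\qquad 0\le t\le1 .
\end{equation}
Examples are mechanical systems with a mass matrix and the continuous-time limits of the Gauss--Newton and natural gradient methods. When $A$ is available only through products with vectors, one usually calls a Krylov solver at each time step. For a positive definite matrix of condition number $\kappa$, a call takes about $\sqrt\kappa$ products per digit of accuracy, and this is multiplied by the number of steps. We ask how many products the whole computation needs.

\subsection*{Randomized truncation}
Stopping the solver early saves work but causes errors that accumulate along the trajectory. Russian roulette stops it at a random iteration and reweights the updates, which makes the solve unbiased. For the conjugate gradient method (CG), this idea was developed in \cite{filippone,potapczynski}; see also \cite{beatson,xu}. Motivated by inner loops of dynamical systems, Luo and Sch\"afer \cite{luo} choose the stopping probabilities adaptively. They prove that their choice minimizes the variance of a single roulette solve at a given average cost, provided that the progress per iteration is decreasing. Their analysis leaves two questions about the outer loop. Is a sequence of optimal unbiased solves a good way to compute the final state? Does randomization lower the total cost at all?

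\subsection*{Existing methods}
The two parts of the problem are well understood separately. For an explicit equation $y'=f(t,y)$ with $r$ bounded derivatives, error $\varepsilon$ costs $\Theta(\varepsilon^{-1/r})$ evaluations of $f$ deterministically \cite{kacewicz84} and $\Theta(\varepsilon^{-1/(r+1/2)})$ with randomization \cite{bakhvalov,kacewicz06,heinrich,daun}. A single positive definite system in high dimension costs $\Theta(\sqrt\kappa\log(1/\varepsilon))$ products. This is classical for deterministic algorithms \cite{nemirovski} and was recently proved for randomized ones \cite{dem,shamir}, building on \cite{chewi}. Nesting the optimal methods solves \cref{eq:ode} with $O(\sqrt\kappa\,\varepsilon^{-1/(r+1/2)}\log(1/\varepsilon))$ products.

Warm starts and subspace recycling \cite{fischer,parks} reduce the cost of successive solves in practice. In convex optimization, gradient sliding \cite{lan} calls an expensive oracle less often than a cheap one. We know of no earlier result that determines the joint dependence on $\kappa$ and $\varepsilon$ for \cref{eq:ode}.

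\subsection*{Our approach: Galerkin steps with step size roulette}
Evaluating the residual $b-Ay'$ of a trial trajectory takes one product and no solve. We therefore sample the residual on a fine grid, compress it to a few moments on each interval of a coarse grid, and run CG only on these moments. The result is an inexact continuous Galerkin method. The superconvergence of such methods at the grid points and its proof by duality are classical \cite{hulme,estep}. Hamiltonian boundary value methods \cite{brugnano} already exploit the fact that their quadrature can be refined without enlarging the algebraic system.

We then apply the roulette of McLeish \cite{mcleish} and Rhee and Glynn \cite{rhee} to successive halvings of each coarse step. This makes the whole step unbiased and gains half an order, although every linear solve is biased. For the lower bounds, we construct systems whose final state records the solutions of many unrelated linear systems.

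\subsection*{Summary of contributions}
\Cref{tab:rates} lists our bounds. They concern positive definite matrices that vary smoothly relative to $A(0,0)$, as specified in \cref{def:class}, and the worst case over all dimensions. For fixed $\kappa$ and small enough $\varepsilon$, the cost of \cref{eq:ode} is that of an explicit equation, up to a constant independent of $\kappa$. Making each solve unbiased on a preselected grid then loses a factor of at least order $\sqrt\kappa$. Randomization nevertheless improves the exponent of both terms for the final state. If the whole trajectory is required, the second term becomes $\sqrt\kappa\,\varepsilon^{-1/(r+1)}$, with or without randomization.

\begin{table}[htbp]
\footnotesize
\caption{Products needed for error $\varepsilon$ in $y(1)$. All entries are lower bounds (\cref{thm:lower,thm:stepwise}). The last two rows are attained up to a factor $\log(1/\varepsilon)$ on the second term (\cref{thm:upper}).}\label{tab:rates}
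\begin{center}
\begin{tabular}{|l|c|c|}\hline
\bf Algorithms & \bf General $r$ & $r=1$\\ \hline
Stepwise unbiased & $\sqrt\kappa\,\varepsilon^{-1/(r+1/2)}$ & $\sqrt\kappa\,\varepsilon^{-2/3}$\\
All deterministic & $\varepsilon^{-1/r}+\sqrt\kappa\,\varepsilon^{-1/(2r)}$ & $\varepsilon^{-1}+\sqrt\kappa\,\varepsilon^{-1/2}$\\
All randomized & $\varepsilon^{-1/(r+1/2)}+\sqrt\kappa\,\varepsilon^{-1/(2r+1/2)}$ & $\varepsilon^{-2/3}+\sqrt\kappa\,\varepsilon^{-2/5}$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Our Method}

\subsection{Suitable dynamical systems}
Let $A_0=A(0,0)$. We measure states and velocities in the energy norm $\|y\|=(y^TA_0y)^{1/2}$, and residuals in the dual norm $\|w\|_*=(w^TA_0^{-1}w)^{1/2}$. Pairs $(t,y)$ have norm $|t|+\|y\|$. Linear and multilinear maps carry the induced norms, with $A(t,y)$ viewed as a map from velocities to residuals. We write $\|\cdot\|_2$ for the Euclidean norm and $\|U\|_\rms=(\E\|U\|^2)^{1/2}$.

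\begin{definition}\label{def:class}
Let $r\ge1$ be an integer and let $L,\kappa\ge1$. The class $\mathcal F(r,L,\kappa)$ consists of the problems \cref{eq:ode}, in any dimension $N$, such that on $[0,1]\times\R^N$
\begin{enumerate}
\item $A_0$ is symmetric positive definite with condition number at most $\kappa$;
\item $A(t,y)$ is symmetric and $A(t,y)\succeq A_0/L$;
\item $A$ and $b$ are $C^r$, and their derivatives of orders $0,\dots,r$ have norm at most $L$.
\end{enumerate}
\end{definition}

For example, let $A=B^TD(t,y)B$, where $B$ is a fixed injective matrix such as a discrete gradient, and the coefficient $D$ is bounded and uniformly positive definite with bounded derivatives. The conditions on $A$ then hold with an $L$ that does not involve the conditioning of $B$.

A \emph{query} at $(t,y,v)$ returns $A(t,y)v$ and $b(t,y)$. An algorithm knows $r,L,\kappa,N$, chooses its queries adaptively by measurable rules, and may do any exact arithmetic for free. Its \emph{cost} is the supremum over the class of its expected number of queries. Its \emph{final error} is the supremum of $\|\hat y(1)-y(1)\|_\rms$, where $\hat y$ is its output. If it returns a function on $[0,1]$, its \emph{trajectory error} is the supremum of $\|\hat y(t)-y(t)\|_\rms$ over the class and over $t$. To treat both kinds of algorithm together, we set
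\[
\theta=0\ \text{ in the deterministic case},\qquad \theta=\tfrac12\ \text{ in the randomized case}.
\]

In this section, $C$ denotes constants that depend only on $r$ and $L$. Since $\|A^{-1}\|\le L$, the field $f=A^{-1}b$ has derivatives of orders $0,\dots,r$ bounded by $C$. Hence every solution of $y'=f(t,y)$ has derivatives of orders $1,\dots,r+1$ bounded by $C$, and the flow over a time $H$ has Lipschitz constant $e^{CH}$.

\subsubsection{Conjugate gradient}
Every $\bar A=A(t,y)$ satisfies $A_0/L\preceq\bar A\preceq LA_0$, so its condition number is at most $L^2\kappa$. After $j$ iterations from zero, CG solves $\bar Ac=w$ with relative error at most $2\exp(-2j/(L\sqrt\kappa))$ in the $\bar A$-norm \cite{saad}. Changing norms costs a factor $L$. For $0<H\le1$, we therefore obtain
\begin{equation}\label{eq:cg}
\|\bar Ac-w\|_*\le H\|w\|_*\qquad\text{with}\quad\Big\lceil\tfrac12L\sqrt\kappa\log(2L/H)\Big\rceil\ \text{queries}.
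\end{equation}
In particular, $\|c\|\le2L\|w\|_*$.

\subsubsection{Moments and quadrature}
Let $\I=[t_0,t_0+H]\subseteq[0,1]$. Let $\ell_0,\dots,\ell_{r-1}$ be the Legendre polynomials on $\I$, orthonormal for the measure $dt/H$. They satisfy $|\ell_i^{(j)}|\le CH^{-j}$. For a function $g$ on $\I$ with values in a normed space, put
\[
\mu_i(g)=\frac1H\int_\I g\,\ell_i\,dt,\qquad \Pi g=\sum_{i<r}\mu_i(g)\ell_i,\qquad|\mu(g)|=\max_{i<r}\|\mu_i(g)\|,
\]
using the norm of that space. We call $g$ \emph{tame} if it is $C^r$ and its derivatives of orders $0,\dots,r$ are bounded by a constant $C$. Subtracting Taylor polynomials shows that tame functions satisfy
\begin{equation}\label{eq:taylor}
\|\mu_i(g)\|\le CH^i,\qquad\sup_\I\|g-\Pi g\|\le CH^r .
\end{equation}

To approximate the moments, divide $\I$ into $m$ equal cells. Let $\tilde g$ interpolate $g$ at the $r$ Gauss points of each cell by a polynomial of degree less than $r$. Following \cite{bakhvalov}, define
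\[
\tilde\mu_i(g)=\begin{cases}\mu_i(\tilde g),&\theta=0,\\[2pt]
\mu_i(\tilde g)+\frac1m\sum_{j=1}^m(g-\tilde g)(u_j)\,\ell_i(u_j),&\theta=\frac12,\end{cases}
\]
where the $u_j$ are independent and $u_j$ is uniform in the $j$th cell. This uses at most $(r+1)m$ values of $g$. If $g$ is a tame residual, then $\|g-\tilde g\|_*\le C(H/m)^r$. The randomized rule is unbiased, and the variances of its $m$ terms add because $\|\cdot\|_*$ is a Hilbert norm. Thus $q=|\tilde\mu(g)-\mu(g)|$ satisfies
\begin{equation}\label{eq:quad}
q\le CH^r\ \text{ always},\qquad(\E q^2)^{1/2}\le CH^rm^{-r-\theta}.
\end{equation}

\subsection{A Galerkin step with few solves}
Given a starting point $(t_0,y_0)$ and a polynomial velocity $V$ of degree less than $r$, define the trajectory and the residual
\[
Y_V(t)=y_0+\int_{t_0}^tV(u)\,du,\qquad\rho_V(t)=b(t,Y_V(t))-A(t,Y_V(t))V(t).
\]
One value of $\rho_V$ costs one query. \Cref{alg:step} reduces the moments of $\rho_V$ with $2r^2$ solves, regardless of $m$. It makes at most $C(m+\sqrt\kappa\log(2/H))$ queries.

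\begin{algorithm}
\caption{Step$(t_0,y_0,H,m)$}\label{alg:step}
\begin{algorithmic}[1]
\STATE{Set $V:=0$ and write $\bar A$ for $A(t_0,y_0)$}
\FOR{$j=0,\dots,2r-1$}
\STATE{Compute $w_i:=\tilde\mu_i(\rho_V)$ for $i<r$, with fresh samples if $\theta=\frac12$}
\STATE{Use CG to find $c_i$ with $\|\bar Ac_i-w_i\|_*\le H\|w_i\|_*$ for $i<r$}
\STATE{$V:=V+\sum_{i<r}c_i\ell_i$}
\ENDFOR
\RETURN{$Y_V$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:local}
For a problem in $\mathcal F(r,L,\kappa)$, let $Y$ be the output of \cref{alg:step} and let $y$ be the exact solution through $(t_0,y_0)$. Then $\sup_\I\|y-Y\|\le CH^{r+1}$ always, and
\begin{equation}\label{eq:local}
\|y(t_0+H)-Y(t_0+H)\|_\rms\le CH^{r+1}\big(H^r+m^{-r-\theta}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $V_j$, $Y_j$, $\rho_j$ be the velocity, trajectory and residual after $j$ sweeps. Let $q_j$ be the quadrature error for $\rho_j$.

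We first show that all $V_j$ and $\rho_j$ are tame, for every outcome of the samples. This is clear for $V_0=0$. If $V_j$ is tame, so is $\rho_j$ by the chain rule. Then \cref{eq:taylor,eq:quad} give $\|w_i\|_*\le CH^i$, and hence $\|c_i\|\le CH^i$. Since $\ell_i$ has degree $i$, the function $c_i\ell_i$ is tame, and so is $V_{j+1}$. The constants increase only $2r$ times.

Next, we bound the moments of the final residual. Put $\delta=V_{j+1}-V_j$ and $|w|=\max_i\|w_i\|_*$. On $\I$ we have $\|\delta\|\le C|w|$, $\|Y_{j+1}-Y_j\|\le CH|w|$, and $\|A(t,Y_{j+1})-\bar A\|\le CH$. Each of the three terms on the right of
\begin{align*}
\rho_{j+1}-\rho_j+\bar A\delta={}&\big[b(t,Y_{j+1})-b(t,Y_j)\big]-\big[A(t,Y_{j+1})-A(t,Y_j)\big]V_j\\
&-\big[A(t,Y_{j+1})-\bar A\big]\delta
\end{align*}
therefore has norm at most $CH|w|$. The $i$th moment of $\bar A\delta$ is $\bar Ac_i$, which is within $H|w|$ of $w_i$. Taking moments and using $|w|\le|\mu(\rho_j)|+q_j$ gives
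\[
|\mu(\rho_{j+1})|\le q_j+CH|w|\le CH|\mu(\rho_j)|+Cq_j .
\]
Consequently, $\rho=\rho_{2r}$ satisfies
\begin{equation}\label{eq:res}
|\mu(\rho)|\le C\Big(H^{2r}+\sum_{j<2r}q_j\Big),\qquad\sup_\I\|\rho\|_*\le CH^r .
\end{equation}
The second bound follows from the first, \cref{eq:taylor}, and $q_j\le CH^r$.

Finally, since $Y'=f(t,Y)-A(t,Y)^{-1}\rho$, the error $e=y-Y$ solves
\[
e'=Je+A(t,Y)^{-1}\rho,\qquad e(t_0)=0,\qquad J(t)=\int_0^1\partial_yf\big(t,Y(t)+ue(t)\big)\,du .
\]
Gronwall's inequality gives $\sup_\I\|e\|\le CH^{r+1}$. The matrix $J$ is $C^{r-1}$ with derivatives bounded by $C$, because $y'$ and $Y'$ are tame. The solution of $\Psi'=-\Psi J$, $\Psi(t_0+H)=I$, is therefore tame, and so is $Z=\Psi A(t,Y)^{-1}$. Integrating $(\Psi e)'=Z\rho$ yields
\[
e(t_0+H)=\int_\I(Z-\Pi Z)\rho\,dt+H\sum_{i<r}\mu_i(Z)\mu_i(\rho).
\]
By \cref{eq:taylor,eq:res}, its norm is at most $CH(H^{2r}+\sum_jq_j)$. Applying \cref{eq:quad} to each $q_j$, conditionally on the earlier sweeps, proves \cref{eq:local}.
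\end{proof}

\subsection{Russian roulette over step sizes}
The local errors of $K$ consecutive steps may all point in the same direction. Removing their means replaces the factor $K$ in the global error by $\sqrt K$. We use the following form of the estimator of \cite{mcleish,rhee}.

\begin{lemma}\label{lem:roulette}
Let $u$ be a fixed vector. For $l\ge0$, suppose that $\|U_l-u\|_\rms\le a2^{-l}$ and that $U_l$ has expected cost at most $B(l+1)2^l$. Let $\tau$ be independent of these computations, with $\Prob(\tau\ge l)=2^{-3l/2}$. Then
\begin{equation}\label{eq:roulette}
\hat U=U_0+\sum_{l=1}^{\tau}2^{3l/2}(U_l-U_{l-1})
\end{equation}
satisfies $\E\hat U=u$ and $\|\hat U-u\|_\rms\le17a$, and has expected cost at most $12B$.
\end{lemma}

\begin{proof}
The term $\mathbf 1_{\tau\ge l}\,2^{3l/2}(U_l-U_{l-1})$ has mean $\E U_l-\E U_{l-1}$ and root mean square norm at most $3a2^{-l/4}$. The series thus converges in mean square, and its mean telescopes to $u$. The bounds follow from $1+3\sum_{l\ge1}2^{-l/4}<17$ and $\sum_{l\ge0}(l+1)2^{-l/2}<12$.
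\end{proof}

\Cref{alg:main} is the complete integrator. For fixed $r$, it can be implemented with $O(N)$ storage and $O(N)$ arithmetic per query.

\begin{algorithm}
\caption{Integrator$(K,m)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE{Set $H:=1/K$, $t_k:=kH$, and $y_0:=0$}
\FOR{$k=0,\dots,K-1$}
\STATE{If $\theta=0$, set $\tau:=0$; otherwise draw $\tau$ with $\Prob(\tau\ge l)=2^{-3l/2}$}
\FOR{$l=0,\dots,\tau$}
\STATE{Starting at $(t_k,y_k)$, take $2^l$ consecutive steps of \cref{alg:step} with length $2^{-l}H$ and $m$ cells; call the endpoint $U_l$}
\ENDFOR
\STATE{Set $y_{k+1}:=\hat U$ as in \cref{eq:roulette}}
\STATE{On $[t_k,t_{k+1})$, let $\hat y$ be the polynomial computed for $l=0$}
\ENDFOR
\RETURN{$\hat y(1):=y_K$, and the function $\hat y$ if it is required}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le\frac12$ and $\theta\in\{0,\frac12\}$. Put $p=2r+\theta$ for the final error and $p=r+1$ for the trajectory error. With suitable $K$ and $m$, \cref{alg:main} has error at most $\varepsilon$ on $\mathcal F(r,L,\kappa)$ and cost at most
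\begin{equation}\label{eq:upper}
C\Big(\varepsilon^{-1/(r+\theta)}+\sqrt\kappa\,\varepsilon^{-1/p}\log(1/\varepsilon)\Big),
\end{equation}
where $C$ depends only on $r$ and $L$. For $\theta=\frac12$ and the final error, the same bounds hold for an estimator with $\E\hat y(1)=y(1)$.
\end{theorem}

\begin{proof}
Let $\Phi_k$ be the exact flow from $t_k$ to $t_{k+1}$, and put $a=H^{r+1}(H^r+m^{-r-\theta})$. Condition on the computation up to $y_k$. Summing the errors \cref{eq:local} of the $2^l$ substeps, each propagated by a Lipschitz flow, gives
\[
\|U_l-\Phi_k(y_k)\|_\rms\le C2^l2^{-l(r+1)}a\le Ca2^{-l}.
\]
Computing $U_l$ takes at most $C(l+1)2^l(m+\sqrt\kappa\log(2K))$ queries.

Let $\xi_k=y_{k+1}-\Phi_k(y_k)$ and $E_k=\|y_k-y(t_k)\|_\rms$. If $\theta=0$, then $\|\xi_k\|\le Ca$, so $E_{k+1}\le e^{CH}E_k+Ca$. If $\theta=\frac12$, then \cref{lem:roulette} shows that $\xi_k$ has conditional mean zero and $\|\xi_k\|_\rms\le Ca$. It is therefore orthogonal in mean square to $\Phi_k(y_k)-\Phi_k(y(t_k))$, so $E_{k+1}^2\le e^{2CH}E_k^2+Ca^2$. In both cases,
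\[
\max_kE_k\le CK^{1-\theta}a=C\big(K^{-2r-\theta}+(Km)^{-r-\theta}\big).
\]
Between grid points, \cref{lem:local} bounds the error by $CE_k+CK^{-r-1}$. Since $2r+\theta\ge r+1$, either kind of error is at most $C_1(K^{-p}+(Km)^{-r-\theta})$ for some $C_1=C_1(r,L)\ge1$.

By \cref{lem:roulette}, the cost is at most $C(Km+\sqrt\kappa\,K\log(2K))$. Choosing
\[
K=\big\lceil(2C_1/\varepsilon)^{1/p}\big\rceil,\qquad m=\big\lceil(2C_1/\varepsilon)^{1/(r+\theta)}/K\big\rceil
\]
proves \cref{eq:upper}. For the last claim, apply \cref{lem:roulette} with $u=y(1)$ and with $U_l$ the output for accuracy $2^{-l}\varepsilon/17$. Its cost hypothesis holds because both exponents in \cref{eq:upper} are at most one in absolute value.
\end{proof}

\begin{remark}
Symmetry of $A$ served only to define the norms and to obtain \cref{eq:cg}. Suppose that $A$ is nonsymmetric, and that $\|A^{-1}\|\le L$ and the third condition of \cref{def:class} hold for some pair of Hilbert norms. The same proof then uses, on average, $O(\varepsilon^{-1/(r+\theta)})$ residual evaluations and $O(\varepsilon^{-1/p})$ calls to any solver that meets the tolerance in \cref{alg:step}.
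\end{remark}

\section{Optimality Results}
We now show that none of the exponents in \cref{thm:upper} can be improved, and that unbiased solves on a preselected grid cannot attain its bound. The hard problems for the terms involving $\kappa$ have a constant matrix and a right-hand side that is known in advance. Derivatives or adjoints of the data would therefore not help.

\subsection{A matrix that is hard for many right-hand sides}
We need a lower bound for $K$ simultaneous solves. As in \cite{chewi,dem,shamir}, we hide information in a Haar-distributed matrix. Here a phase average, in the spirit of Aleksandrov's spectral averaging \cite{simon}, gives a short self-contained proof.

Assume that $s=\sqrt{\kappa-1}\ge100$. Let $W$ be a Haar-distributed unitary matrix on $\mathbb C^d$, and set
\[
M=\frac{s^2+1}2I-\frac{s^2-1}4(W+W^*).
\]
We identify $\mathbb C^d$ with $\R^{2d}$, so that $M$ is real symmetric with spectrum in $[1,s^2]$. We have $M=F(W)$ for $F(e^{i\omega})=\frac12(s^2+1)-\frac12(s^2-1)\cos\omega$. The functions $1/F$ and $1/F^2$ have absolutely convergent Fourier series, with constant terms $1/s$ and $(s^2+1)/(2s^3)$.

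\begin{lemma}\label{lem:trace}
Suppose that a deterministic procedure makes a bounded number of adaptive queries $v\mapsto(Wv,W^*v)$ and then selects a complex subspace $S$ containing all queries and answers. Let $P_S$ be the orthogonal projector onto $S$. Then
\[
\E\tr(P_SM^{-1})=\E[\dim S]/s .
\]
\end{lemma}

\begin{proof}
By the Fourier expansion and complex conjugation, it suffices to show that $\E\tr(W^jP_S)=0$ for $j\ge1$. Since $W$ and $e^{i\omega}W$ have the same law, $\E\tr W^j=0$. It remains to treat $\tr(W^j(I-P_S))$.

The transcript specifies the restriction of $W$ to the span $D\subseteq S$ of the vectors $v$ and $W^*v$. Conditionally on the transcript, $W$ is uniform among the unitary matrices with that restriction. This standard fact follows by induction: each query is fixed by the earlier answers, and each of its two answers conditions $W$ on its value at one more vector. The conditional law is thus invariant under right multiplication by any unitary matrix that fixes $D$ pointwise.

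One such matrix is $R_\omega=P_S+e^{i\omega}(I-P_S)$. Now
\[
\tr\big((WR_\omega)^j(I-P_S)\big)=e^{i\omega}\tr\big((WR_\omega)^{j-1}W(I-P_S)\big)
\]
is a polynomial in $e^{i\omega}$ with no constant term. Averaging over $\omega$ shows that $\tr(W^j(I-P_S))$ has conditional mean zero.
\end{proof}

Fix $K\ge1$. For $k\le K$, let $g_k=\sqrt s\,e_k$ and $x_k=M^{-1}g_k$, where $e_k$ is the $k$th coordinate vector. Let $G$ and $X$ be the matrices with these columns, and define
\[
\Omega=\big\{W:\ G^*M^{-1}G\preceq2I,\ \ X^*X\succeq\tfrac13I\big\}.
\]
For $j\ne0$, invariance under unitary conjugation gives $\E|e_k^*W^je_l|^2\le1/(d-1)$ if $k\ne l$, and
\[
\E|e_k^*W^je_k|^2=\frac{d+\E|\tr W^j|^2}{d(d+1)}\le\frac2{d+1},
\]
because $\E|\tr W^j|^2=\min(|j|,d)$ \cite{diaconis}. The Fourier expansions now show that $G^*M^{-1}G\to I$ and $X^*X\to\frac{s^2+1}{2s^2}I$ in probability as $d\to\infty$. We fix $d$ so large that $\Prob(\Omega)\ge\frac34$. Since $M\succeq I$, we also have $\|x_k\|_2^2\le2$ on $\Omega$.

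\begin{lemma}\label{lem:many}
\begin{enumerate}
\item[(a)] If $\dim S\le Ks/48$ always in \cref{lem:trace}, then with probability at least $\frac12$ we have $W\in\Omega$ and $\|(I-P_S)X\|_F^2\ge K/6$.
\item[(b)] Suppose that a randomized algorithm returns $\hat X$ and uses, for each $W\in\Omega$, at most $Ks/1200$ products with $M$ on average. Then $\E\|\hat X-X\|_F^2\ge K/24$ for some $W\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\Omega$ we have $\|X\|_F^2\ge K/3$ and
\[
\|P_SX\|_F^2\le\|P_SM^{-1/2}\|_F^2\,\|M^{-1/2}G\|_2^2\le2\tr(P_SM^{-1}).
\]
By \cref{lem:trace} and Markov's inequality, the trace exceeds $K/12$ with probability at most $\frac14$. This proves (a).

For (b), abort the algorithm if it asks for more than $Ks/300$ products. The probability that $W\in\Omega$ and the run is aborted is at most $\frac14$. Each product $Mv$ is determined by $Wv$ and $W^*v$. Let $S$ be spanned by all the vectors $v,Wv,W^*v$ and, if the run finishes, by the columns of $\hat X$. Then $\dim S\le Ks/100+K\le Ks/50$. Apply (a) conditionally on the random bits of the algorithm. With probability at least $\frac14$, we have $W\in\Omega$, the run finishes, and $\|\hat X-X\|_F^2\ge\|(I-P_S)X\|_F^2\ge K/6$.
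\end{proof}

\subsection{Lower bounds for all algorithms}
Fix a smooth function $\varphi$ with compact support in $(0,1)$, with $\varphi\ge0$ and $\max\varphi=\frac12$. Put $H=1/K$ and $\varphi_k(t)=\varphi(Kt-k+1)$ for $k=1,\dots,K$. These bumps have disjoint supports. Fix also a smooth function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. On any Euclidean space, $\sigma(u)=\chi(\|u\|_2^2)u$ is the identity on the unit ball, and each of its derivatives is bounded independently of the dimension. Below, $\gamma\in(0,1]$ is a sufficiently small constant that depends only on $r$.

\begin{theorem}\label{thm:lower}
There are $c,\varepsilon_0>0$, depending only on $r$, with the following property. Let $L,\kappa\ge1$, $0<\varepsilon\le\varepsilon_0$, and let $\theta$ and $p$ be as in \cref{thm:upper}. Every algorithm with error at most $\varepsilon$ on $\mathcal F(r,L,\kappa)$ has cost at least
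\[
c\Big(\varepsilon^{-1/(r+\theta)}+\sqrt\kappa\,\varepsilon^{-1/p}\Big).
\]
\end{theorem}

\begin{proof}
It suffices to prove the two terms separately. The first is the classical bound for integration \cite{bakhvalov}. Take $N=1$, $A=1$, and $b=\gamma H^r\sum_k\eta_k\varphi_k$ with signs $\eta_k$. Then $y(1)=\alpha\sum_k\eta_k$, where
\begin{equation}\label{eq:alpha}
\alpha=\gamma H^{r+1}\int_0^1\varphi .
\end{equation}
A query reveals at most one sign. A deterministic algorithm of cost at most $K/2$ thus has error at least $\alpha K/2$. For independent uniform signs, a randomized algorithm of that cost has mean square error at least $\alpha^2K/2$. These errors are of order $K^{-r-\theta}$, so taking $K$ to be a small multiple of $\varepsilon^{-1/(r+\theta)}$ proves the first term.

Since $p\ge r+\theta$, this also proves the theorem when $\kappa\le10^4+1$. Assume now that $s\ge100$. We show that, for every $K$, cost at most $Ks/1200$ forces an error of at least $c_0K^{-p}$, where $c_0>0$ depends only on $r$. The second term then follows by taking $K=\lfloor(c_0/(2\varepsilon))^{1/p}\rfloor$.

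All three constructions use $W\in\Omega$ and contain the subsystem
\begin{equation}\label{eq:driver}
Mx'=\gamma H^{r+1}\sum_k\varphi_k'(t)g_k,\qquad\text{with solution}\qquad x(t)=\gamma H^{r+1}\sum_k\varphi_k(t)x_k .
\end{equation}
Since $g_k^*M^{-1}g_k\le2$, the $j$th derivative of its right-hand side has dual norm $O(\gamma H^{r-j})$. It therefore belongs to $\mathcal F(r,1,\kappa)$ for small $\gamma$. Every matrix below is at least $I$, so the energy norm dominates the Euclidean norm. A query to any of the systems takes one product with the block acting on $x$.

\emph{Case 1: trajectory error.} At a maximum of $\varphi_k$, the solution of \cref{eq:driver} equals $\frac12\gamma H^{r+1}x_k$. Evaluating the output at these $K$ times gives an estimate of $X$. By \cref{lem:many}(b), the trajectory error is at least $\gamma H^{r+1}/(2\sqrt{24})$.

\emph{Case 2: final error, randomized algorithms.} Append components $z_1,\dots,z_K\in\mathbb C^d$ that record the excursions of $x$:
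\[
z_k'=\gamma H^r\varphi_k(t)\,\sigma(x/H),\qquad A=\operatorname{diag}(M,I,\dots,I).
\]
At each time, at most one of these right-hand sides is nonzero. Each differentiation in $t$ or $x$ costs a factor $O(1/H)$. The derivatives of order $j\le r$ are thus $O(\gamma H^{r-j})$, and the system belongs to $\mathcal F(r,1,\kappa)$. Along the solution, $\|x\|_2\le H$, so
\[
z_k(1)=\beta x_k,\qquad\beta=\gamma^2H^{2r+1}\int_0^1\varphi^2 .
\]
The final state contains $\beta X$. By \cref{lem:many}(b), the error is at least $\beta\sqrt{K/24}$, which is of order $K^{-2r-1/2}$.

\emph{Case 3: final error, deterministic algorithms.} Append instead a single real component:
\[
z'=\gamma H^r\sum_k\varphi_k(t)\,\sigma\big(\operatorname{Re}(g_k^*x)/H\big),\qquad A=\operatorname{diag}(M,1).
\]
On $\Omega$ we have $|g_k^*x|\le\sqrt2\,(x^*Mx)^{1/2}$, so this system also belongs to $\mathcal F(r,1,\kappa)$. Along the solution, $|g_k^*x|\le H$ on the support of $\varphi_k$. Hence $z(1)=\beta\tr(G^*M^{-1}G)$.

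Run the algorithm for at most $Ks/1200$ queries. Let $S$ be spanned by the vectors $v$ to which $M$ is applied, together with $Wv$ and $W^*v$. By \cref{lem:many}(a), there is a $W\in\Omega$ for which $P=I-P_S$ satisfies $\|PX\|_F^2\ge K/6$.

Replace $M$ by $M'=M+P$ and keep the right-hand side. The spectrum of $M'$ lies in $[1,\kappa]$, and $G^*M'^{-1}G\preceq2I$. The new problem therefore belongs to the class as well, and its last component ends at $\beta\tr(G^*M'^{-1}G)$. Since $M'=M$ on $S$, the algorithm receives the same answers and returns the same output. From $M'\succeq I+P$ we get $PM'^{-1}P\preceq P/2$, so
\[
G^*(M^{-1}-M'^{-1})G=X^*(P-PM'^{-1}P)X\succeq\tfrac12X^*PX .
\]
The two values of $z(1)$ differ by at least $\beta K/12$. On one of the two problems the error is at least $\beta K/24$, which is of order $K^{-2r}$.
\end{proof}

\subsection{With an unbiased solve at each step}
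We finally consider integrators that replace each exact solve by an unbiased one. It is enough to specify their behavior on quadrature problems.

\begin{definition}\label{def:stepwise}
An algorithm is \emph{stepwise unbiased} if it proceeds as follows whenever $A$ is constant and $b=b(t)$. It first selects finitely many nodes $u_i\in[0,1]$ and real weights $\lambda_i$, possibly at random. It then computes vectors $V_1,V_2,\dots$ with
\[
\E\big[V_i\mid\text{nodes, weights},V_1,\dots,V_{i-1}\big]=A^{-1}b(u_i),
\]
and returns $\hat y(1)=\sum_i\lambda_iV_i$.
\end{definition}

This includes Runge--Kutta and multistep methods with fixed or randomized nodes in $[0,1]$, combined with the unbiased solvers of \cite{filippone,potapczynski,luo}. Each solve may use all earlier queries, so warm starts and recycling are allowed.

\begin{theorem}\label{thm:stepwise}
There are $c,\varepsilon_0>0$, depending only on $r$, such that for $0<\varepsilon\le\varepsilon_0$, every stepwise unbiased algorithm with final error at most $\varepsilon$ on $\mathcal F(r,L,\kappa)$ has cost at least $c\sqrt\kappa\,\varepsilon^{-1/(r+1/2)}$.
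\end{theorem}

\begin{proof}
By the first term of \cref{thm:lower}, we may assume that $s\ge100$. For $W\in\Omega$, the problem $My'=\gamma H^r\sum_k\varphi_k(t)g_k$ belongs to the class. Its final state is $y(1)=\alpha\sum_kx_k$, with $\alpha$ as in \cref{eq:alpha}.

Partition $[0,1]$ into the $K$ intervals of length $H$ that carry the bumps. Let $T_k$ be the sum of $\lambda_iV_i$ over the nodes in the $k$th interval. Given the nodes and weights, $T_k$ has mean $\alpha_kx_k$ for a real number $\alpha_k$. The errors of the terms $\lambda_iV_i$ are martingale differences. They are square integrable because the final error is finite, so they are orthogonal. Using $X^*X\succeq I/3$ and $\|x_k\|_2^2\le2$, we obtain
\begin{align*}
\E\|\hat y(1)-y(1)\|_2^2&=\E\Big\|\sum_k(\alpha_k-\alpha)x_k\Big\|_2^2+\sum_k\E\|T_k-\alpha_kx_k\|_2^2\\
&\ge\frac16\sum_k\Big(\E\|(\alpha_k-\alpha)x_k\|_2^2+\E\|T_k-\alpha_kx_k\|_2^2\Big)\\
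&=\frac16\sum_k\E\|T_k-\alpha x_k\|_2^2 .
\end{align*}
The vectors $T_k/\alpha$ estimate the columns of $X$ and require no further queries. If the cost is at most $Ks/1200$, then \cref{lem:many}(b) gives a final error of at least $\alpha\sqrt K/12$. This is of order $K^{-r-1/2}$, and we choose $K$ as in the proof of \cref{thm:lower}.
\end{proof}

\section{Conclusions}
For positive definite systems that vary smoothly relative to their initial matrix, we have determined the matrix-vector cost of the entire outer loop up to a logarithm. Far fewer solves than residual evaluations are needed, and the condition number enters only a lower-order term. For the final state, randomization improves that term by a power of the accuracy. It does so when whole time steps are made unbiased, whereas unbiased solves on a preselected grid force the costs of conditioning and accuracy to multiply.

The factor $\log(1/\varepsilon)$ on the second term of \cref{eq:upper} is not matched by our lower bound. The lower bounds use large dimensions, and some such condition is necessary, since $N$ products reveal a constant matrix. The analysis assumes exact arithmetic, and the constants in the upper bound grow with $r$ and $L$. In particular, stiff equations, for which $L$ is itself large, remain open.

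\end{document}
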